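# Size-Constrained Weighted Set Cover Beyond 1 − 1/e: The Exponent 2/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—Size-constrained weighted set cover asks for a cheapest collection of at most $k$ sets that covers $R$ elements. Golab, Korn, Li, Saha and Srivastava cover $(1-1/e)R$ elements with $(1+\epsilon)k$ sets, at $O(\epsilon^{-1}\log k)$ times the optimal cost. For explicitly listed sets, we give a randomized polynomial-time algorithm that uses at most $k$ sets, pays at most the optimal cost, and covers $(1-1/e)R+\Omega(R^{2/3}/\log^2R)$ elements. We also prove that the exponent $2/3$ is optimal under the randomized Exponential Time Hypothesis: no polynomial-time algorithm guarantees $(1-1/e)R+R^{2/3+\epsilon}$, even with unit costs. The hard instances have superpolynomially more sets than elements.**

## I. Introduction

We consider the problem of covering a fraction $\hat s$ of $n$ elements as cheaply as possible with at most $k$ sets. Write $R=\lceil\hat sn\rceil$. The problem was introduced by Golab et al. [1], whose main theorem relaxes all three requirements. It allows $(1+\epsilon)k$ sets, a cost factor of $O(\epsilon^{-1}\log k)$, and coverage $(1-1/e)\hat sn$. We ask how much can be covered when neither size nor cost is relaxed.

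### A. Motivation

The constant $1-1/e$ cannot be increased unless P = NP [2]. What remains to be determined is the *surplus*, the number of covered elements minus $(1-1/e)R$.

For example, take unit costs and suppose that $k=\sqrt R$ and every set has $\sqrt R$ elements. The standard bounds for the greedy algorithm then promise a surplus of order $\sqrt R$. With arbitrary costs, general methods for two budgets promise only a surplus of $-\epsilon R$. On the other side, the theorem of [2] excludes only a surplus linear in $R$.

### B. Contributions and Organization

Our first result is a limit on the surplus. Under the randomized Exponential Time Hypothesis, a surplus of $R^{2/3+\epsilon}$ cannot be guaranteed in time polynomial in the input size, even for unit costs and $\hat s=1$ (Theorem 1).

Our second result matches this exponent. On every feasible instance with explicitly listed sets, a randomized polynomial-time algorithm obtains surplus $\Omega(R^{2/3}/\log^2R)$ with at most $k$ sets and at most the optimal cost (Theorem 2). This improves all three guarantees of [1, Theorem 5]. The polynomial has large degree, so the algorithm is not a practical substitute for theirs.

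### C. Roadmap

Section II fixes notation, and Section III reviews earlier work. Section IV proves the hardness result, and Section V gives the algorithm. These two sections are independent, and each has its own local notation. Section VI lists open questions.

## II. Problem Statement

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $T$, $n$ | The elements and their number |
| $m$ | Number of input sets |
| $c_s$ | Non-negative rational cost of set $s$ |
| $k$ | Bound on the number of chosen sets |
| $R=\lceil\hat sn\rceil\ge1$ | Required coverage |

*Definition 1:* A collection of input sets is *feasible* if it has at most $k$ members and covers at least $R$ elements. OPT is the least total cost of a feasible collection.

We assume that a feasible collection exists, but not that $T$ is an input set. Logarithms have base two. Besides standard concentration and entropy inequalities, we use the following.

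* **Randomized ETH.** No bounded-error randomized algorithm decides 3SAT with $M$ clauses in time $2^{o(M)}$. See [19] for the formulation in terms of clauses.
* **Quasi-linear PCPs** [18]. A 3CNF formula with $M$ clauses can be mapped in polynomial time to one with $M\log^{O(1)}M$ variables, each occurring $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a constant fraction of the output clauses.
* **Hypercontractivity** [20]. A polynomial $z$ of degree at most $j$ in independent uniform signs satisfies $\|z\|_b\le(b-1)^{j/2}\|z\|_2$ for $b\ge2$.
* **Mecke's formula** [21]. If a multiset $P$ has independent Poisson multiplicities with means $\lambda_t$, then $\mathbb E\sum_{t\in P}F(t,P)=\sum_t\lambda_t\,\mathbb EF(t,P+t)$.

## III. Related Work

Size and cost are two knapsack constraints. The algorithms of Kulik, Shachnai and Tamir [3] and of Chekuri, Vondrák and Zenklusen [4] therefore give $k$ sets, cost OPT and coverage $(1-1/e-\epsilon)R$, for fixed $\epsilon>0$. With a single budget, partial enumeration removes the $\epsilon$ [5].

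For unit costs, greedy has ratio $1-(1-1/k)^k$ [6]. It also has ratio $1-(1-1/D)^D$ when sets have at most $D$ elements [7]. Bhore, Chan and Manurangsi [8] beat $1-1/e$ by a constant on restricted set systems, including several geometric ones.

On the hardness side, Feige [2] and Manurangsi [9] treat constant improvements over $1-1/e$. We need an error as small as $k^{-1+\epsilon}$, with $k$ polynomial in $n$. The closest work is the nearly optimal ETH-hardness of 2-CSPs by Dinur and Manurangsi [10]. From it we take the idea that many disjoint paths of agreements force their endpoints to agree. Agreement of polynomials on hyperplanes goes back to Raz and Safra [11], and sparsifying a gap instance by sampling is standard [12]. Our main addition is a random decision tree that replaces Feige's partition gadget, together with its analysis.

Our algorithm fixes part of the solution at random and optimizes the rest. This strategy has been used for bounded-degree CSPs [13] and hypergraph cuts [14], [15]. We also use partial enumeration [5], sorted buckets in the style of Shmoys and Tardos [16], and the concave Poisson objective [17].

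## IV. Complexity Analysis

*Theorem 1:* Assume randomized ETH and fix $\epsilon>0$. Consider unit-cost instances in which some $k$ sets cover all $n$ elements. No randomized algorithm running in time polynomial in $n$ and $m$ finds, with probability at least $2/3$ on each such instance, $k$ sets covering $(1-1/e)n+n^{2/3+\epsilon}$ elements.

The sets in the reduction will be local views of a satisfying assignment. The elements will be decision trees.

### A. The Sets

We may assume $\epsilon<1$. Fix the constants
$$J=\lceil20/\epsilon\rceil,\qquad L=\lceil2^{J+3}/\epsilon\rceil,\qquad d=12L^2.$$
Implicit constants in this section may depend on $\epsilon$.

Apply the quasi-linear PCP to a 3SAT instance. The resulting formula has $N$ variables and $\Theta(N)$ clauses. Choose a prime $q=\Theta(N^{1/10})$ and put $k=(2q)^L$. Let $h$ be least with $\binom{h+d}{d}>N$. Then $h=\Theta(N^{1/d})$, so $h=o(q)$ and $h^L=O(q^{10})$.

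Choose $k$ vectors in $\mathbb F_q^d$ such that any $4L$ are linearly independent. A greedy choice works because $(kq)^{4L}<q^d$. Let $H_1,\dots,H_k$ be their orthogonal hyperplanes, and call the indices *slots*. For uniform $x\in\mathbb F_q^d$, the events $x\in H_i$ have probability $1/q$ and are $4L$-wise independent.

Place the variables at independent uniform points of $\mathbb F_q^d$. Call a variable *redundant* if, on polynomials of degree at most $h$, evaluation at its point is a linear combination of evaluations at earlier points. Delete all clauses that contain a redundant variable. Slot $i$ *sees* a clause if $H_i$ contains the points of all its variables.

A *label* of slot $i$ is a polynomial of degree at most $h$ on $H_i$ that satisfies every remaining clause seen by $i$, with nonzero values read as true. There is one set for each label of each slot, so
$$\log m=O(N^{1-1/d}\log N)\le k^\epsilon. \tag{1}$$

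Labels of distinct slots $i,j$ are *consistent* if they coincide on $H_i\cap H_j$. Otherwise, by Schwartz–Zippel, they agree on at most an $h/q$ fraction of $H_i\cap H_j$.

*Lemma 1:* With probability $1-o(1)$, the following hold. If the formula is satisfiable, some polynomial $f$ restricts to a label on every $H_i$. If it is unsatisfiable, no $q^4$ labels of distinct slots are pairwise consistent.

*Proof:* Values at non-redundant points can be prescribed freely, which gives the first claim.

For each variable, some nonzero polynomial of degree at most $h$ vanishes at all earlier points. The variable is thus redundant with probability at most $h/q$. So, with probability $1-o(1)$, only $o(N)$ clauses are deleted.

Fix $q^4$ slots. Each sees a given clause with probability at least $q^{-3}$, pairwise independently. By Chebyshev's inequality, the expected number of clauses seen by none is $O(N/q)$. Moving one variable changes this number by $O(1)$. By McDiarmid's inequality, it exceeds its mean by $N^{0.9}$ with probability $\exp(-\Omega(N^{0.8}))$. There are only $\exp(O(N^{0.4}\log N))$ choices of the slots. Hence, with probability $1-o(1)$, every choice sees all but $o(N)$ clauses.

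Pairwise consistent labels of $q^4$ slots would then define an assignment violating $o(N)$ clauses, which is impossible in the unsatisfiable case. ■

*Lemma 2:* Suppose no $q^4$ labels of distinct slots are pairwise consistent, and choose at most $k$ labels. For each pair of slots $\{i,j\}$, count the functions on $H_i\cap H_j$ that are restrictions of chosen labels of both slots. The total count $W$ is at most $k^{1+\epsilon}$.

*Proof:* A *chain* of length $t$ is a sequence of $t+1$ labels of distinct slots in which consecutive labels are consistent. We first show:

$(*)$ For $2\le t\le L$, two labels joined by $q^t$ chains of length $t$ with disjoint sets of interior slots are consistent.

Take $x$ uniform in the intersection of the two end hyperplanes. It lies in all interior hyperplanes of a given chain with probability $q^{1-t}$, and these events are pairwise independent. One of them occurs with probability at least $1-1/q>h/q$, and then the end labels agree at $x$. This proves $(*)$.

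Form a graph on the chosen labels. For each counted function, add one edge between two labels that give it. The neighbors of any vertex belong to distinct slots. If $W>k^{1+\epsilon}$, some subgraph has minimum degree at least $k^\epsilon$. Let $v_0,v_1,\dots$ be its stationary random walk.

The conditional entropies $E_t=\mathrm H(v_t\mid v_0)$ lie in $[0,\log k]$. Thus some $t\in\{1,2,4,\dots,2^{J-1}\}$ satisfies
$$E_{2t}-E_t\le(\epsilon/20)\log k.$$
The walk $v_0,\dots,v_{2t}$ is a chain with probability $1-o(1)$.

For inconsistent endpoints, take a maximal family of chains of length $2t$ between them with disjoint interior slots. Let $B=B(v_0,v_{2t})$ be the set of those slots. It meets every such chain, and by $(*)$ we have $|B|\le2tq^{2t}\le k^{\epsilon/2}$. For other endpoints put $B=\emptyset$.

For $1\le i\le t$, the Markov property gives
$$\mathrm I(v_i;v_0,v_{2t}\mid v_{i-1})=E_{2t-i+1}-E_{2t-i}.$$
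A fresh uniform neighbor of $v_{i-1}$ has its slot in $B$ with probability at most $k^{-\epsilon/2}$. By data processing,
$$\Pr[\text{the slot of }v_i\text{ is in }B]\le\frac{E_{2t-i+1}-E_{2t-i}+1}{(\epsilon/2)\log k}.$$
Sum over $i$, and treat the second half of the walk by reversibility. The interior meets $B$ with probability at most $1/5+o(1)$. So the endpoints are consistent with probability at least $3/4$.

Given the interior, the endpoints are independent uniform members of two neighborhoods. Hence there are neighborhoods $U,U'$ such that $3/4$ of the pairs in $U\times U'$ are consistent. At least half the members of $U$ are consistent with at least half of $U'$. Among any three of these, two have $|U'|/6\ge q^2$ common partners, and so are consistent by $(*)$.

A graph on $b$ vertices with no independent triple has a clique of size $\Omega(\sqrt b)$. We obtain $\Omega(k^{\epsilon/2})>q^4$ pairwise consistent labels, a contradiction. ■

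### B. The Elements

Put $\rho=1/(2q)$, $\kappa_j=k\rho^j$ and $\ell=L-13$. An element is a random tree of depth $\ell$. A node at depth $j$ has $\kappa_j$ *live* slots, and all slots are live at the root. Nodes use independent randomness.

* A node at depth $j<\ell$ queries a uniform point $x$. Among its live slots whose hyperplanes contain $x$, it retains a uniform subset of size $\kappa_{j+1}$. It has one child for each value in $\mathbb F_q$, and the retained slots are live at every child. If too few slots are available, the node *fails*: it retains nothing and has no children.
* A node at depth $\ell$ picks a uniform live slot as its *winner*.

A label descends the tree according to its values at the queried points, as long as its slot stays live. Its set contains the tree if it reaches a node at depth $\ell$ won by its slot.

If no node fails, the $k$ restrictions of the polynomial $f$ in Lemma 1 cover the tree. Indeed, follow the values of $f$ to depth $\ell$ and take the winner.

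*Lemma 3:* Let $\zeta=k^{-13}$. Given its live slots, a node at depth $j<\ell$ fails with probability $O(\zeta)$. It retains a given live slot with probability $\rho+O(\zeta)$, and two given live slots with probability $\rho^2+O(1/\kappa_j)$.

*Proof:* Write $\kappa=\kappa_{j+1}\ge(2q)^{13}$. Let $Z$ count the live hyperplanes containing $x$, and put $w=Z/(2\kappa)-1$. Limited independence gives $\mathbb Ew^{2L}=O(\kappa^{-L})=O(\zeta)$. This bounds the failure probability.

Given $x$, one available slot is retained with probability $\kappa/Z$, and two with probability $\kappa(\kappa-1)/(Z(Z-1))$. Both expressions are replaced by zero when $Z<\kappa$. Each differs by $O(w^{2L})$ from its Taylor polynomial of degree $2L-1$ at $w=0$. For $|w|\le1/2$ this is Taylor's theorem. Elsewhere it holds because the probability and the coefficients are bounded.

Multiplying by the one or two availability indicators gives polynomials of degree at most $4L$ in the events $x\in H_i$. The retention probabilities are therefore within $O(\zeta)$ of their values for fully independent events. In that case the retained subset, given no failure, is uniform by symmetry. ■

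*Lemma 4:* Under the hypothesis of Lemma 2, any collection of at most $k$ sets misses the random tree with probability at least $1/e-O(k^{\epsilon-1})$.

*Proof:* Let $\sigma k^2$ be the number of ordered pairs of different chosen labels that share a slot. Let $b_j$ count the chosen labels reaching depth $j$, and put
$$P_j=(1-1/\kappa_j)^{b_j}.$$
We show that $\mathbb EP_j$ barely decreases with $j$.

*One node.* Suppose $b$ chosen labels reach a node at depth $j<\ell$, and $b'$ ordered pairs of different ones share a slot. Let $Z$ count those that descend further. Put
$$\mu=b\rho,\qquad a=-\ln(1-1/\kappa_{j+1})=\Theta(1/\kappa_{j+1}).$$
By Lemma 3, $\mathbb EZ=\mu+O(b\zeta)$ and
$$\mathbb E(Z-\mu)^2=(b+b')\rho(1-\rho)+O(b^2/\kappa_j).$$
For $w\le ab$ we have $e^{-w}\ge1-w+w^2/(2+ab)$. Therefore
$$\mathbb Ee^{-aZ}\ge e^{-a\mu}\left(1+\frac{a^2(b+b')\rho(1-\rho)}{2+ab}\right)-O\!\left(\frac{a^2b^2}{\kappa_j}+b\zeta\right). \tag{2}$$
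For a binomial variable $Z'$ with parameters $b,\rho$, Taylor's theorem gives
$$(1-1/\kappa_j)^b=\mathbb Ee^{-aZ'}\le e^{-a\mu}\left(1+\tfrac12a^2b\rho(1-\rho)\right)+O(a^3b^2).$$
Drop $b'$ from (2) and use $1/(2+ab)\ge1/2-ab/4$. This yields
$$\mathbb Ee^{-aZ}\ge(1-1/\kappa_j)^b-O\!\left(\frac{b(b-1)}{\kappa_{j+1}^3}+b\zeta\right) \tag{3}$$
for $b\ge2$. For $b\le1$, (3) follows directly from Lemma 3.

*The root.* Here we keep $b'=\sigma k^2$ in (2). Since $b\le k$ and $a=\Theta(q/k)$,
$$\mathbb EP_1\ge1/e+\Omega(\sigma)-O(q^2/k). \tag{4}$$

*Intermediate depths.* Two different labels of slot $i$ coincide on $H_i\cap H_j$ for at most $h$ slots $j$, because each such $j$ gives a different linear factor of their difference. Suppose a function counted by $W$ comes from $y$ labels of one slot and $y'$ of the other. It accounts for
$$2yy'\le2+2y(y-1)+2y'(y'-1)$$
ordered consistent pairs. So there are at most $2W+2h\sigma k^2$ such pairs in all.

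Two labels reach the same node only if every point queried above it lies in both hyperplanes and gets the same value from both. Consider inconsistent, consistent and same-slot pairs in turn. The expected number of ordered pairs sharing a node at depth $j$ is at most
$$k^2(h/q^3)^j+(2W+2h\sigma k^2)q^{-2j}+\sigma k^2(h/q^2)^j.$$

Given the earlier depths, $P_{j+1}$ is a product of independent factors in $[0,1]$, one for each node at depth $j$. Hence the errors in (3) at most add up. Recall that $h^L=O(q^{10})$, $\kappa_{j+1}=\Theta(k/q^{j+1})$ and $\kappa_{j+1}\ge q^{13}$. We get
$$\mathbb EP_{j+1}\ge\mathbb EP_j-O(q^{13}/k+W/k^2+\sigma/q). \tag{5}$$

*Depth $\ell$.* Suppose $b$ labels from $y$ distinct slots reach a node. None wins with probability
$$1-y/\kappa_\ell\ge(1-1/\kappa_\ell)^b-y(y-1)/\kappa_\ell^2.$$
For two given slots, all consistent pairs with the same common restriction follow the same path. So the expected sum of $y(y-1)$ over the nodes is at most $k^2(h/q^3)^\ell+2Wq^{-2\ell}$. The tree is therefore missed with probability at least
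$$\mathbb EP_\ell-O(q^{23}/k+W/k^2).$$

The term $\Omega(\sigma)$ in (4) absorbs the terms $O(\sigma/q)$ in (5). Lemma 2 and $q^{23}\le k^\epsilon$ finish the proof. ■

*Proof of Theorem 1:* Take $n=k^3$ independent trees as the elements. Each has $O(k)$ nodes, so with probability $1-o(1)$ no node fails. For a satisfiable formula, $k$ sets then cover everything.

For an unsatisfiable formula, apply Lemma 4, Hoeffding's inequality and a union bound over at most $(m+1)^k$ collections. With probability $1-o(1)$, any $k$ sets cover at most
$$(1-1/e)n+O\big(nk^{\epsilon-1}+\sqrt{nk\log m}\big)=(1-1/e)n+O(n^{2/3+\epsilon/3})$$
elements.

The supposed algorithm would distinguish these two cases. By (1), building the instance and running the algorithm takes time $2^{O(N^{1-1/d}\log N)}$. This is subexponential in the number of clauses of the original formula. ■

To meet the convention of [1], add $T$ as a set of cost $\alpha k+1$. Theorem 1 then applies to algorithms with any fixed cost factor $\alpha$.

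## V. Algorithms

We first obtain a surplus when sets have at most $D$ elements (Section V-A). We then balance it against the surplus from guessing a few large sets (Section V-B). All implicit constants in this section are absolute.

For a vector $y$ indexed by sets, its *mass* is $\sum_sy_s$, its *cost* is $\sum_sc_sy_s$, and $y(u)=\sum_{s\ni u}y_s$. For a vector $w$ indexed by elements, $w(s)=\sum_{u\in s}w_u$. The indicator vector of $s$ is $1_s$.

### A. Sample and Re-solve (SR)

*1) Algorithm Description:* The input is a vector $x\ge0$ on sets of at most $D$ elements, and a number $0<r\le\sum_u\min(1,x(u))$. By increasing $D$, we assume that it exceeds a large constant.

We begin by normalizing $x$. Choose $0\le\ell_u\le\min(1,x(u))$ with $\sum_u\ell_u=r$. Replace each $s$ by its nested subsets $\{u\in s:\ell_u\ge\tau x(u)\}$ for $0<\tau\le1$. Each subset has cost $c_s$, and its $x$-value is $x_s$ times the length of its interval of $\tau$. Discard empty sets and sets of $x$-value zero. Now $x(u)=\ell_u$, and the mass lies between $r/D$ and $r$.

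We treat copies as different sets. Choosing a subset or copy means choosing its original. Put
$$\Phi=\sum_u(1-e^{-\ell_u})\ge(1-1/e)r+\frac1{2e}\sum_u\ell_u(1-\ell_u). \tag{6}$$
The inequality holds because $1-e^{-t}$ has second derivative at most $-1/e$ on $[0,1]$.

To *round* a vector $y\ge0$, sort its sets by non-increasing cost and cut them into buckets of mass one, the last possibly lighter. Discard the first bucket. From each other bucket, independently pick at most one set, with probabilities given by $y$.

> 1. Put $K=r/(32D)$. If $K<1$, return the rounding of $x$.
> 2. *Reserve* the most expensive $K$ units of mass and the cheapest $K$ units, splitting sets into copies if needed. The other sets are *active*.
> 3. Take $p_s$ copies of each active $s$, where the $p_s$ are independent Poisson variables with means $x_s/2$. Let $U_u$ indicate that $u$ is still uncovered.
> 4. Maximize $\sum_u(1-U_ue^{-y(u)})$ over $y\ge0$ such that $p+y$ has at most the mass and cost of $x$.
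> 5. If this program is feasible and its value exceeds $\Phi$, return the sample together with the rounding of $y$. Otherwise return the rounding of $x$.

Fig. 1: The SR algorithm

Step 4 is solved to additive error one by piecewise-linear approximation and linear programming. Sampling to exponentially small error affects the expected coverage by $O(1)$.

*2) Analysis:* We prove the following guarantee.

*Proposition 1:* The size and cost of the output of SR never exceed the mass and cost of $x$. Its expected coverage is at least
$$(1-1/e)r+\Omega\!\left(\frac r{\sqrt D\log^3D}\right)-O(D).$$

Rounding $y$ picks at most $\sum_sy_s$ sets. Each pick costs at most the average cost of the preceding bucket, so the total is at most the cost of $y$. This proves the first assertion.

Let $y'$ be $y$ without its first bucket. Then $u$ is covered with probability at least $1-e^{-y'(u)}$, and $\sum_u(y(u)-y'(u))\le D$. Let $V$ be the larger of $\Phi$ and the optimum in Step 4, with $V=\Phi$ if that step is infeasible. The expected coverage is at least $\mathbb EV-O(D)$, so it remains to bound $\mathbb EV$.

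**Notation.** Assume $K\ge1$. Define
$$M=\sum_{s\text{ active}}x_s1_s1_s^\top,\qquad a_u=M_{uu},\qquad W_u=U_ue^{-\ell_u+a_u/2}.$$
The rows of $M$ sum to at most $D$, and all its entries sum to at most $rD$. We have $\mathbb EW_u=e^{-\ell_u}$ and
$$\frac{M_{uv}}{2e^2}\le\operatorname{Cov}(W_u,W_v)=e^{-\ell_u-\ell_v}(e^{M_{uv}/2}-1)\le M_{uv}. \tag{7}$$
By Cauchy–Schwarz, every vector $d$ on the sets satisfies
$$\sum_ud(u)^2\le D\sum_sd_s^2/x_s. \tag{8}$$

The reserve lets us correct mass and cost together. Let $c_-$ and $c_+$ be the extreme active costs. By mixing the two parts of the reserve, we obtain probability vectors $\pi^\pm\le x/K$ of cost $c_\pm$. On affine functions on $[c_-,c_+]$, use the inner product
$$\langle h,h'\rangle=\sum_{s\text{ active}}x_sh(c_s)h'(c_s)+K\sum_\pm h(c_\pm)h'(c_\pm).$$
Let $(h_i)$ be an orthonormal basis, which has one or two members. Each satisfies $|h_i|\le K^{-1/2}$ on the interval.

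Define $d^i$ to be $x_sh_i(c_s)$ on active sets and $K\sum_\pm h_i(c_\pm)\pi^\pm$ on the reserve. Then, for every affine $h$,
$$\sum_sd^i_sh(c_s)=\langle h_i,h\rangle,\qquad|d^i_s|\le\frac{2x_s}{\sqrt K},\qquad\sum_s\frac{(d^i_s)^2}{x_s}\le9. \tag{9}$$

From now on, explicit sums over sets range over active sets. A *test* is a mean-zero random vector $\varphi$ on the active sets, which may depend on the sample. Put
$$\|\varphi\|_*^2=\Big\|\sum_sx_s\varphi_s1_s\Big\|^2+D\sum_i\Big(\sum_sx_s\varphi_sh_i(c_s)\Big)^2,$$
$$L(\varphi)=\mathbb E\sum_sx_s\varphi_sW(s),\qquad Q(\varphi)=\mathbb E\|\varphi\|_*^2.$$
Cauchy–Schwarz and $|h_i|\le1$ give
$$\|\varphi\|_*^2\le3D\sum_sx_s\varphi_s^2,\qquad\|\varphi\|_*^2\le3D\Big(\sum_sx_s|\varphi_s|\Big)^2. \tag{10}$$
If $\varphi_s=\eta(s)$ with $\mathbb E\eta\eta^\top\preceq\mathrm{Id}$, then $\sum_sx_s\varphi_s1_s=M\eta$. Together with (8), this gives
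$$Q(\varphi)\le\|M\|_F^2+2D^2. \tag{11}$$

*Lemma 5:* For every test with all $|\varphi_s|\le1$, and every $\lambda\in[0,1]$,
$$\mathbb EV\ge\Phi+\lambda L(\varphi)/4-O(\lambda^2Q(\varphi)+D).$$

*Proof:* Extend $\varphi$ by zero to the reserve. Put
$$\nu_i=\sum_s\Big(p_s-\frac{x_s}2+\frac\lambda4x_s\varphi_s\Big)h_i(c_s),\qquad d_s=\frac\lambda4x_s\varphi_s-\sum_i\nu_id^i_s,$$
and let $Y=\sum_i\nu_i^2$. Then $\mathbb E\nu_i=0$ and $D\,\mathbb EY=O(\mathcal E)$, where $\mathcal E=\lambda^2Q(\varphi)+D$.

Take $y_s=x_s/2+d_s$ on active sets and $y_s=x_s+d_s$ on the reserve. By (9), $p+y$ has exactly the mass and cost of $x$. Let $F$ be the event $Y>K/128$. Outside $F$ we have $|d_s|\le x_s/2$, so $y$ is feasible. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, outside $F$ we get $V\ge\Phi+Z$, where
$$Z=\sum_u(\mathbb EW_u-W_u)+\sum_uW_ud(u)-\sum_ud(u)^2.$$

By (7)–(9), the variance of $\sum_uW_ud^i(u)$ is at most $9D^2$. Its covariance with $\nu_i$ is therefore $O(\mathcal E)$ in absolute value. Also $\mathbb E\sum_ud(u)^2=O(\mathcal E)$. Hence $\mathbb EZ\ge\lambda L(\varphi)/4-O(\mathcal E)$.

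On $F$ we still have $V\ge\Phi$. There, $\sum_u|d(u)|\le r(1/4+\sqrt{8Y/K})=O(DY)$. Moreover $\operatorname{Var}\sum_uW_u\le rD$ and $r\Pr[F]=O(D\,\mathbb EY)$. Thus
$$\mathbb E[Z1_F]\le\sqrt{rD\Pr[F]}+O(D\,\mathbb EY)=O(\mathcal E).$$
Subtracting this from $\mathbb EZ$ proves the lemma. ■

To build tests, we generate the sample in five independent rounds. In each round, every active $s$ is *drawn* a Poisson number of times with mean $x_s/5$. Each draw $t$ gets an independent uniform sign $\sigma_t$, and we keep the draws with sign $-1$. This produces the distribution in Step 3, with
$$U_u=\prod_{\text{draws }t\ni u}\frac{1+\sigma_t}2.$$

*Lemma 6:* Suppose $\sum_ua_u^6\ge r/8$ and $\|M\|_F^2\le r\sqrt D$. Then there is a symmetrically distributed test $z$ with $L(z)=\Omega(r)$ and $Q(z)=O(r\sqrt D+D^2)$. Given the unsigned draws, each $z_s$ is a mean-zero polynomial of degree at most five in the signs. Its conditional variance $v_s$ satisfies $\mathbb Ee^{v_s/D}\le e$.

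*Proof:* Fix $j\le4$. Let $I$ range over the tuples consisting of one draw from each of the first $j$ rounds. Let $X_I$ be the intersection of these draws and $\chi_I$ the product of their signs. Empty intersections are omitted throughout.

Condition on the unsigned draws of these rounds, and suppose $N_u$ of them contain $u$. The conditional expectation of $\chi_IW_u$ is
$$\omega_I(u)=1[u\in X_I]\,2^{-N_u}e^{-\ell_u+ja_u/10}.$$
Since $b2^{-b}\le1$ for every integer $b\ge0$, we have $\sum_I\omega_I(u)\le1$.

We will use the following consequence of Mecke's formula. The probability that no further draw contains $u$ or $v$ is at least $e^{-2}$. So for any non-negative function $F$ of the sets in a tuple,
$$\mathbb E\sum_IF(I)\,\omega_I(u)\omega_I(v)\ge\Omega(1)\sum_{t_1,\dots,t_j\ni u,v}x_{t_1}\cdots x_{t_j}F(t_1,\dots,t_j). \tag{12}$$

Let $\delta\in(0,1)$ be a small constant, and put $\gamma=\delta D^{1/8}$. For a sequence of sets, write $g_j=|t_1\cap\dots\cap t_j|$. Define
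$$J_j=\sum_{t_1,\dots,t_{j+1}}x_{t_1}\cdots x_{t_{j+1}}\frac{g_{j+1}^2}{\sqrt{g_j}}\qquad(j=1,2,3),$$
$$J_4=\sum_ua_u^2\sum_{t_1,\dots,t_4\ni u}x_{t_1}\cdots x_{t_4}1[g_4\le\gamma].$$
If $g_{j+1}<\delta\sqrt{g_j}$ for $j=1,2,3$, then $g_4\le\gamma$. Sum this alternative over $u$ and $t_1,\dots,t_4\ni u$, with weights $a_u^2x_{t_1}\cdots x_{t_4}$. We obtain
$$(J_1+J_2+J_3)/\delta+J_4\ge\sum_ua_u^6\ge r/8.$$

*Case 1: $J_j\ge\delta r/48$ for some $j\le3$.* Take
$$\eta=\sum_I\frac{\chi_I\omega_I}{\sqrt{|X_I|}},\qquad z_s=\eta(s).$$
We have $\omega_I\omega_I^\top\preceq|X_I|\operatorname{diag}(\omega_I)$, so the conditional covariance of $\eta$ is at most $\mathrm{Id}$. Thus $v_s\le D$, and (11) bounds $Q(z)$. By (12),
$$L(z)=\mathbb E\sum_I|X_I|^{-1/2}\sum_sx_s\omega_I(s)^2=\Omega(J_j).$$

*Case 2: $J_4\ge r/16$.* Take $j=4$ and use only tuples with $|X_I|\le\gamma$. Given the unsigned draws of the first four rounds, define
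$$\Lambda_I=\operatorname{diag}(\omega_I)^{1/2},\qquad M_I=\Lambda_IM\Lambda_I,\qquad B_I=\Lambda_I(\mathrm{Id}+M_I)^{-1}\Lambda_I,$$
$$b_I(s,t)=1_s^\top B_I1_t,\qquad v(s,t)=\sum_Ib_I(s,t)^2.$$
Then
$$\sum_IB_IMB_I\preceq\sum_I\Lambda_I^2\preceq\mathrm{Id},\qquad\text{and so}\qquad\sum_tx_tv(s,t)\le D. \tag{13}$$

Put $\beta_t=\sum_sx_sv(s,t)^2$. We claim that
$$\sum_tx_t\beta_t\le\gamma^2r\sqrt D. \tag{14}$$
To see this, let $f_s=\bigoplus_I(\Lambda_I1_s)^{\otimes2}$ and $A=\sum_sx_sf_sf_s^\top$. The matrix $C=\bigoplus_I((\mathrm{Id}+M_I)^{-1})^{\otimes2}$ is a symmetric contraction, and $v(s,t)=f_s^\top Cf_t$. The left side of (14) is therefore
$$\operatorname{tr}(CACA)\le\|A\|_F^2=\sum_{s,t}x_sx_t(f_s^\top f_t)^2.$$
Now $f_s^\top f_t=\sum_I\omega_I(s\cap t)^2\le\gamma|s\cap t|$, and $\sum_{s,t}x_sx_t|s\cap t|^2=\|M\|_F^2$. This proves (14).

Call a pair $(s,t)$ *heavy* if $v(s,t)>D$. Call $t$ *rejected* if $\beta_t>D^2/\gamma^2$. Define
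$$z_s=\sum_t\sigma_t\sum_I\chi_Ib_I(s,t),$$
where $t$ ranges over the non-rejected draws of round five for which $(s,t)$ is not heavy.

*Variance.* Given the first four rounds, $v_s$ is a compound Poisson sum. Its jumps are at most $D$, and by (13) its mean is at most $D/5$. Hence $\mathbb Ee^{v_s/D}\le e^{(e-1)/5}$.

*The bound on $Q$.* Write $z=z'-z''$, where $z'$ also includes the heavy pairs with non-rejected $t$. By (13), inequality (11) applies to $z'$. For $z''$, use orthogonality of the signs, the second bound in (10), and Cauchy–Schwarz. The conditional expectation of $\|z''\|_*^2$ is at most
$$D\sum_{t\text{ not rejected}}x_t\Big(\sum_{s:(s,t)\text{ heavy}}x_s\Big)\Big(\sum_{s:(s,t)\text{ heavy}}x_sv(s,t)\Big).$$
The two inner sums are at most $\beta_t/D^2\le\gamma^{-2}$ and $\beta_t/D$. By (14), the total is at most $r\sqrt D$.

*The bound on $L$.* Put $G(s,t)=\sum_Ib_I(s,t)\,\omega_I(s\cap t)$. Mecke's formula for round five gives
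$$L(z)=\tfrac1{10}\,\mathbb E\sum x_sx_tG(s,t),$$
where the sum omits rejected $t$ and heavy pairs. For every $t$,
$$\sum_sx_sG(s,t)=\sum_I(\Lambda_I1_t)^\top M_I(\mathrm{Id}+M_I)^{-1}(\Lambda_I1_t)\in[0,D].$$
By convexity of $\xi^2/(1+\xi)$, the sum with nothing omitted is
$$\sum_I\operatorname{tr}\big(M_I^2(\mathrm{Id}+M_I)^{-1}\big)\ge\tfrac12\sum_I\sum_u\omega_I(u)^2a_u^2.$$
By (12), its expectation is $\Omega(J_4)=\Omega(r)$, with a constant independent of $\delta$.

By (14), the rejected sets have mass at most $\delta^4r/D$. Omitting them loses at most $\delta^4r$. For a heavy pair,
$$|G(s,t)|\le\sqrt{v(s,t)\gamma D}\le\sqrt\gamma\,v(s,t)^2/D.$$
Omitting these pairs loses at most $\gamma^{5/2}r/\sqrt D\le\delta^{5/2}r$. A sufficiently small constant $\delta$ therefore gives $L(z)=\Omega(r)$.

In both cases, negating all signs of round one negates $z$, so $z$ is symmetric. ■

*Proof of Proposition 1:* If $K<1$ or $\sum_u\ell_u(1-\ell_u)\ge r/10$, then (6) suffices. Otherwise, since $\sum_u(\ell_u-a_u)\le2KD=r/16$,
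$$\sum_ua_u^6\ge r-5\sum_u\ell_u(1-\ell_u)-6r/16\ge r/8.$$

Suppose first that $\|M\|_F^2>r\sqrt D$, and take $\varphi_s=(W(s)-\mathbb EW(s))/D$. By (7),
$$L(\varphi)=D\,\mathbb E\sum_sx_s\varphi_s^2\ge\frac{\|M\|_F^2}{2e^2D}.$$
By (10), $Q(\varphi)\le3L(\varphi)$. Lemma 5 with a small constant $\lambda$ gives $\mathbb EV\ge\Phi+\Omega(r/\sqrt D)-O(D)$.

In the remaining case, take $z$ from Lemma 6 and put $b=\lceil\log D\rceil$. Hypercontractivity and $\mathbb Ev_s^b\le e\,b!\,D^b$ give $\|z_s\|_{2b}=O(b^3\sqrt D)$. Choose
$$\theta=\Theta\big(1/(\sqrt D\log^3D)\big)$$
so that every $\|\theta z_s\|_{2b}\le1/2$. Let $\varphi_s$ be $\theta z_s$ clipped to $[-1,1]$. It has mean zero by symmetry, and
$$\mathbb E(\varphi_s-\theta z_s)^2\le\mathbb E(\theta z_s)^{2b}\le D^{-2}.$$

Using $\sum_sx_s\le\sum_sx_s|s|\le r$ and (10), we obtain
$$L(\varphi)\ge\theta L(z)-r/D=\Omega(\theta r),$$
$$Q(\varphi)\le2\theta^2Q(z)+6r/D=O(\theta r+D).$$
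Lemma 5 with a small constant $\lambda$ gives $\mathbb EV\ge\Phi+\Omega(\theta r)-O(D)$. Now apply (6). ■

### B. Arbitrary Set Sizes

*1) Algorithm Description:* Fix a large constant $\tau$ and a small constant $0<c\le1/e$. Every collection of at most $\min(\tau,k)$ sets is a candidate. If $k>\tau$, do the following for each ordered $\tau$-tuple of sets that covers $G<R$ elements.

1. Let $D$ be the number of elements newly covered by the last set of the tuple. Delete the covered elements, and then discard the sets that still have more than $D$ elements.
2. By linear programming, find a cheapest $x\ge0$ of mass at most $k-\tau$ with $\sum_u\min(1,x(u))\ge r=R-G$. Skip the tuple if there is none.
3. Run SR independently $(n+1)^2$ times. Each output, together with the tuple, is a candidate.

Return the cheapest candidate that meets the coverage bound below.

*2) Analysis:*

*Theorem 2:* There is an absolute constant $c>0$ such that the following holds for every feasible instance with explicitly listed sets. The algorithm runs in polynomial time. With probability at least $1-2^{-n}$, it returns at most $k$ sets, of total cost at most OPT, that cover at least
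$$\Big(1-\frac1e\Big)R+c\,\frac{R^{2/3}}{\log^2(2R)}$$
elements.

*Proof:* There are $m^{O(1)}$ tuples, and every candidate has at most $k$ sets. An optimal collection is itself a candidate if it has at most $\tau$ sets, and it meets the bound.

Otherwise, take an optimal collection with the fewest sets. Order it greedily by the number of newly covered elements, and consider its first $\tau$ sets. Then $D\ge1$ and $\tau D\le G<R$, and all its remaining sets survive Step 1. They form a feasible solution in Step 2. By Proposition 1, every candidate from this tuple costs at most OPT.

Write $f(D)=1/(\sqrt D\log^3(2D))\le1$. The expected surplus of such a candidate is at least
$$G/e+\Omega\big((R-G)f(D)\big)-O(D).$$
Since $G\ge\tau D$, a large enough $\tau$ makes this at least $1+\Omega(D+Rf(D))$.

Put $D^*=R^{2/3}/\log^2(2R)$. Either $D\ge D^*$, or else
$$Rf(D)\ge\frac R{\sqrt{D^*}\log^3(2R)}=D^*.$$
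So the expected surplus is at least $1+cD^*$ for a small enough $c$.

Coverage never exceeds $n$. Each run therefore covers at least its expectation minus one with probability at least $1/(n+1)$. The repetitions give the stated success probability. ■

## VI. Conclusions

With both budgets met exactly, the best surplus that randomized polynomial time can guarantee has exponent $2/3$ in the required coverage, assuming randomized ETH. The algorithmic half of this statement is unconditional.

We do not know whether the factor $\log^2R$ can be removed, or whether the algorithm can be derandomized. Our hard instances have superpolynomially many sets in terms of $n$, so a larger exponent may still be possible when $m$ is polynomial in $n$.

## References

[1] L. Golab, F. Korn, F. Li, B. Saha, D. Srivastava: Size-Constrained Weighted Set Cover. *ICDE 2015*

[2] U. Feige: A Threshold of ln n for Approximating Set Cover. *J. ACM* 45(4) (1998)

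[3] A. Kulik, H. Shachnai, T. Tamir: Approximations for Monotone and Nonmonotone Submodular Maximization with Knapsack Constraints. *Math. Oper. Res.* 38(4) (2013)

[4] C. Chekuri, J. Vondrák, R. Zenklusen: Dependent Randomized Rounding for Matroid Polytopes and Applications. arXiv:0909.4348

[5] S. Khuller, A. Moss, J. Naor: The Budgeted Maximum Coverage Problem. *Inf. Process. Lett.* 70(1) (1999)

[6] G. Nemhauser, L. Wolsey, M. Fisher: An Analysis of Approximations for Maximizing Submodular Set Functions I. *Math. Program.* 14 (1978)

[7] A. Badanidiyuru, R. Kleinberg, H. Lee: Approximating Low-Dimensional Coverage Problems. *SoCG 2012*

[8] S. Bhore, T. M. Chan, P. Manurangsi: Approximation Algorithms for Geometric Maximum Coverage. arXiv:2607.29160

[9] P. Manurangsi: Tight Running Time Lower Bounds for Strong Inapproximability of Maximum k-Coverage, Unique Set Cover and Related Problems. *SODA 2020*

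[10] I. Dinur, P. Manurangsi: ETH-Hardness of Approximating 2-CSPs and Directed Steiner Network. *ITCS 2018*

[11] R. Raz, S. Safra: A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP. *STOC 1997*

[12] L. Trevisan: Non-approximability Results for Optimization Problems on Bounded Degree Instances. *STOC 2001*

[13] B. Barak et al.: Beating the Random Assignment on Constraint Satisfaction Problems of Bounded Degree. *APPROX 2015*

[14] D. Conlon, J. Fox, M. Kwan, B. Sudakov: Hypergraph Cuts Above the Average. arXiv:1803.08462

[15] O. Janzer, J. Portier: Nearly Tight Bounds for MaxCut in Hypergraphs. arXiv:2511.08501

[16] D. Shmoys, É. Tardos: An Approximation Algorithm for the Generalized Assignment Problem. *Math. Program.* 62 (1993)

[17] S. Dughmi, T. Roughgarden, Q. Yan: From Convex Optimization to Randomized Mechanisms: Toward Optimal Combinatorial Auctions. *STOC 2011*

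[18] I. Dinur: The PCP Theorem by Gap Amplification. *J. ACM* 54(3) (2007)

[19] R. Impagliazzo, R. Paturi, F. Zane: Which Problems Have Strongly Exponential Complexity? *J. Comput. Syst. Sci.* 63(4) (2001)

[20] R. O'Donnell: *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014

[21] G. Last, M. Penrose: *Lectures on the Poisson Process*, Chapter 4. Cambridge University Press, 2017
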